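# The Tracking Capacity of Linear Distributed Observers with Local Gains over Switching Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a fixed strongly connected graph, $m$ linear observers can estimate the state of any jointly detectable discrete-time LTI system, however unstable. We ask what remains possible when the graph switches arbitrarily but is connected at every step. The observers are linear, communicate once per step, and may have any order. Their gains may depend on time and on the current graph within a fixed number of hops. The error bound must be uniform over switching sequences.

For undirected graphs, we prove that the spectral radius up to which every detectable system can be tracked is $1+\Theta(m^{-2})$. For strongly connected directed graphs, it lies between $1+2^{-O(m)}$ and $1+2^{-\Omega(\sqrt m)}$. The upper bounds come from signed combinations of connected graph sequences that act on every such network as a disconnection. They also show that, in the same linear model and with any amount of memory, accurate average consensus takes quadratic time on undirected switching graphs and superpolynomial time on directed ones.

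## I. INTRODUCTION

Suppose that $m\ge2$ observers monitor the LTI system

$$x(k+1)=Ax(k),\qquad y_i(k)=C_ix(k),\qquad i\in V=\{1,\dots,m\},\tag{1}$$

where $x(k)\in\mathbb R^n$ and $C=(C_1^T,\dots,C_m^T)^T$. Observer $i$ measures $y_i$ and hears from its neighbors once per step. Every observer must reconstruct the whole state. How unstable can $A$ be?

Khan *et al.* [2] called the answer, for a particular estimator, the *network tracking capacity*. Park and Martins [1] gave the observers augmented states. They showed that detectability and $\rho(A)<(\lambda_m+\lambda_2)/(\lambda_m-\lambda_2)$ suffice, where $\lambda_2$ and $\lambda_m$ are the extreme nonzero Laplacian eigenvalues. Later work [3]–[5] removed the spectral condition, so a fixed strongly connected graph has infinite capacity. At the end of [1], the authors raise the prospect of observers that reconfigure their own parameters as the graph switches.

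For switching graphs, designs that handle arbitrary instability in discrete time use an additional resource. Wang *et al.* [6] run many consensus rounds between samples. Mitra *et al.* [7] observe that two natural choices of weights fail on a three-node example, and they introduce counters that record the age of each estimate. In continuous time, sufficient conditions that allow some instability are known for jointly connected graphs [8], [9]. These results leave open whether better local gains, or more augmented states, would make the additional resource unnecessary. We know of no earlier bound on $\rho(A)$ that holds for all such gains and orders.

This paper proves such bounds. We allow every linear observer whose gains depend on time and on a bounded neighborhood in the current graph. Under arbitrary switching among connected undirected graphs, the capacity is $1+\Theta(m^{-2})$, so no augmentation improves on Metropolis averaging by more than a constant factor in the margin above one. Among strongly connected directed graphs, that margin is positive but smaller than every inverse power of $m$.

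The bounds also apply to average consensus. Olshevsky and Tsitsiklis [10] proved a quadratic lower bound for memoryless averaging and asked what extra variables can gain. On fixed graphs, extra memory gives linear time [11]. Under switching, acceleration has been excluded for a class of LTI algorithms whose rates are measured against a spectral bound [12]. Our bounds are in terms of $m$, and they allow node identities and arbitrary dependence of the gains on the local graph.

The proofs use signed measures on graph sequences, in the spirit of dual certificates for polynomial approximation [13]. The undirected construction borrows the rotating star of Erlebach, Hoffmann and Kammer [14]. The main new construction is the directed one, in which links that switch at one time scale hide the state of links that switch at the next.

**Notation.**

- A graph is a set of links $j\to i$ between distinct nodes of $V$. It is undirected if every link comes with its reverse. The connected undirected graphs form $\mathcal U_m$, and the strongly connected graphs form $\mathcal D_m$.
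- $\mathcal N_i(G)$ consists of $i$ and all $j$ with $j\to i$ in $G$.
- Given graphs $G(0),G(1),\dots$, a *walk* during $\{a,\dots,a+T-1\}$ is a sequence $u_a,\dots,u_{a+T}$ with $u_t\in\mathcal N_{u_{t+1}}(G(t))$. A walk may wait at a node.
- An eigenvalue $\lambda$ of $A$ is unstable if $|\lambda|\ge1$. We let $b(\lambda)$ be the largest size of $\{i:C_iv=0\}$ over its eigenvectors $v$. This counts observers that are blind to the mode.
- For a signed measure $\mu$ on a finite set, $\|\mu\|=\sum_\omega|\mu(\omega)|$. The unit mass at $z$ is $\delta_z$.

Section II defines the observers and the capacity. Section III states and proves the main theorem, and Section IV discusses its limits. Three proofs are deferred to the Appendix.

## II. PROBLEM FORMULATION

Fix an integer $R\ge1$. The *view* $\mathsf v_i(G)$ is the set of links of $G$ that have an endpoint within distance $R$ of $i$, where distance ignores directions. Nodes keep their labels. Thus even for $R=1$, a node knows its in- and out-neighbors and all of their links.

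We consider networks of observers of the form

$$\xi_i(k+1)=\sum_{j\in\mathcal N_i(G(k))}\big[F_{ij}\,\xi_j(k)+H_{ij}\,y_j(k)\big],\qquad \hat x_i(k)=M_i\,\xi_i(k).\tag{2}$$

The state $\xi_i$ has any finite dimension, and the gains $F_{ij},H_{ij}$ are arbitrary functions of $k$ and $\mathsf v_i(G(k))$. These functions may be designed centrally, with full knowledge of (1) and of the admissible graphs. We set them to zero when $j\notin\mathcal N_i$, and on views for which they are unspecified. The observer of [1] has the form (2) with $\xi_i=(\hat x_i,z_i)$ whenever its parameters are chosen from the view.

**Definition 2.1.** Let $\mathcal G$ be a family of graphs. The network (2) *tracks* (1) over $\mathcal G$ if there are $\gamma>0$ and $\theta\in(0,1)$ such that

$$\|\hat x_i(k)-x(k)\|\le\gamma\theta^k\big(\|x(0)\|+\|\xi(0)\|\big)$$

for all $i$ and $k$, all initial states, and all sequences of graphs in $\mathcal G$. It has *bounded error* over $\mathcal G$ if, with the same uniformity,

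$$\|\hat x_i(k)-x(k)\|\le\gamma\|x(0)\|\quad\text{whenever }\xi(0)=0.\tag{3}$$

The *tracking capacity* $\kappa(\mathcal G)$ is the supremum of the numbers $\bar\rho$ such that every detectable system (1) with $\rho(A)<\bar\rho$ can be tracked over $\mathcal G$.

Tracking implies bounded error, and our necessary conditions assume only the latter.

**Remark 2.2.** The necessary conditions extend to nonlinear observers with the same information pattern, provided their update and output maps vanish at the origin and are differentiable there. If such an observer satisfies (3) for small $x(0)$, the chain rule shows that its linearization, which has the form (2), satisfies (3). The counters of [7] are outside this class, since they respond to the graph even when the system is at rest.

## III. MAIN RESULT

We state the theorem first. Subsections A–C develop the necessary conditions, and Subsection D constructs the observers and completes the proof.

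**Theorem 3.1 (Main Result).** Let $(A,C)$ be detectable, and consider networks (2) with views of radius $R\ge1$.

*(i) Necessity, undirected graphs.* If some network has bounded error over $\mathcal U_m$, then every unstable eigenvalue with $b=b(\lambda)\ge8(R+1)$ satisfies

$$|\lambda|\le1+\frac{120(R+1)}{b^2}.\tag{4}$$

*(ii) Necessity, directed graphs.* If some network has bounded error over $\mathcal D_m$, then every unstable eigenvalue with $b=b(\lambda)\ge25(R+1)$ satisfies

$$\ln|\lambda|\le36\cdot2^{-\frac15\sqrt{b/(R+1)}}.\tag{5}$$

*(iii) Sufficiency.* Put $\alpha(b)=1/(12b^2)$ for $\mathcal G=\mathcal U_m$ and $\alpha(b)=2^{-b}/b$ for $\mathcal G=\mathcal D_m$. If $\rho(A)\le1+\alpha(m)$, then some network tracks (1) over $\mathcal G$, with gains that depend only on views of radius one. If all unstable eigenvalues have geometric multiplicity one, it suffices that $|\lambda|\le1+\alpha(b(\lambda))$ for those with $b(\lambda)\ge1$.

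In particular, for fixed $R$ and $m\to\infty$,

$$\kappa(\mathcal U_m)=1+\Theta(m^{-2}),\qquad 2^{-O(m)}\le\kappa(\mathcal D_m)-1\le2^{-\Omega(\sqrt m)}.$$

### A. Preliminary Results: Virtual Cuts

In Subsections A–C we take $\xi(0)=0$ and treat $y$ as an arbitrary input that does not depend on the graphs. Write $\hat x_i(k;\omega)$ for the output under the graph sequence $\omega$. Iterating (2) gives

$$\hat x_i(k;\omega)=\sum_{t<k}\ \sum_{\substack{u_t,\dots,u_k\\u_k=i}}M_iF_{u_ku_{k-1}}\cdots F_{u_{t+2}u_{t+1}}H_{u_{t+1}u_t}\,y_{u_t}(t).\tag{6}$$

The factor indexed by $(u_{\tau+1},u_\tau)$ depends only on $\tau$ and $\mathsf v_{u_{\tau+1}}(G(\tau))$. A term vanishes unless its indices form a walk.

**Definition 3.2.** A set $B\subseteq V$ has a *virtual cut* in $\mathcal G$, of period $T$ and cost $\Lambda$, if there is a node $i^*$ with the following property. For every $q\ge1$, some signed measure $\mu$ on $\mathcal G^{qT}$ has total mass one, has $\|\mu\|\le\Lambda^q$, and satisfies

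$$\sum_\omega\mu(\omega)\,\hat x_{i^*}(k;\omega)=0\qquad(k\le qT)\tag{7}$$

for every network (2) and every input with $y_j\equiv0$ for all $j\in B$.

**Proposition 3.3.** Suppose $B$ has such a virtual cut, and let $Av=\lambda v$ with $v\ne0$ and $C_jv=0$ for all $j\in B$. If some network has bounded error over $\mathcal G$, then $|\lambda|\le\Lambda^{1/T}$.

*Proof.* Take $x(0)=v$. Applying (3) to the real and imaginary parts bounds the error by $2\gamma\|v\|$. By (7),

$$\lambda^{qT}v=\sum_\omega\mu(\omega)\big[x(qT)-\hat x_{i^*}(qT;\omega)\big].$$

Hence $|\lambda|^{qT}\le2\gamma\Lambda^q$ for every $q$. ∎

Our virtual cuts are built from *bridges*. A bridge is a path of $2R+2$ nodes, running from an *entry* to an *exit*. Only these two nodes have links to the rest of the graph. Within each half of the path, consecutive nodes are permanently linked in both directions. The halves are joined by a *switch*, a link that may be on or off. The switch is two-way in undirected constructions and points toward the exit in directed ones. A *gate* is a collection of disjoint bridges.

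A node outside a bridge is at distance at least $R+1$ from both ends of its switch. Therefore *a switch affects only the views of the nodes on its own bridge*.

**Lemma 3.4.** Consider a gate with $s\ge2$ bridges and a time interval $\mathcal I$. Fix the whole graph sequence except for the switches of this gate during $\mathcal I$. For $Z\subseteq\{1,\dots,s\}$, let $\omega_Z$ be the sequence in which exactly the switches in $Z$ are on throughout $\mathcal I$. Suppose that, with all of them on, no walk during $\mathcal I$ meets two bridges of the gate. Then, for all $i$ and $k$,

$$\hat x_i(k;\omega_\emptyset)=\sum_Z\psi_s(Z)\,\hat x_i(k;\omega_Z),\qquad \psi_s=\frac1{s-1}\Big(\sum_{l=1}^s\delta_{\{l\}}-\delta_{\{1,\dots,s\}}\Big).$$

*Proof.* We check each term of (6). If its indices do not form a walk with all switches on, it vanishes for every $Z$. Otherwise, the part of the walk that falls in $\mathcal I$ meets at most one bridge of the gate, because it can be extended to all of $\mathcal I$ by waiting. So there is an $l$ such that the term takes one value $f_1$ when $l\in Z$ and one value $f_0$ when $l\notin Z$. Its $\psi_s$-weighted sum is $\big(f_1+(s-1)f_0-f_1\big)/(s-1)=f_0$. ∎

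The measure $\psi_s$ has mass one and norm $(s+1)/(s-1)$, and it gives no weight to the empty set. It reproduces the response to a closed gate using only gates with at least one switch on.

**Example 3.5.** Take a ring of $30$ observers in which at most one two-way link fails at a time. Let $R=1$ and $x(k+1)=ax(k)$, and let only one observer measure $x$. Two opposite links are the switches of two bridges at distance $12$. Applying Lemma 3.4 on successive intervals of length $11$ gives a virtual cut of cost $3$ for the half of the ring without the sensor. Bounded error therefore requires $|a|\le3^{1/11}<1.11$, whatever the order of the observers.

### B. Undirected Graphs

**Proposition 3.6.** Every set $B$ of $b\ge8(R+1)$ nodes has a virtual cut in $\mathcal U_m$ with $\Lambda\le3$ and $\Lambda^{1/T}\le1+120(R+1)/b^2$.

*Proof.* Let $r=\lfloor b/4\rfloor$ and $s=\lfloor b/(4R+4)\rfloor\ge2$. From $B$, form a gate of $s$ bridges, $r$ left hubs and $r$ right hubs. Number the hubs on each side from $0$ to $r-1$, and call hub $k\bmod r$ *active* at time $k$. Link the active left hub to the other left hubs, all entries and all unused nodes of $V$. Link the active right hub to the other right hubs and all exits. The graph is connected whenever some switch is on.

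A walk that leaves a bridge at step $t$ arrives at a hub that was active at time $t$. We claim that, for $t<\tau\le t+r$, its position $u_\tau$ is a hub that was active at one of the times $t,\dots,\tau-1$. Indeed, if $\tau<t+r$, such a hub is inactive at time $\tau$. The walk can then only wait or move to the active hub on the same side, and the claim follows by induction. Thus no walk of $r$ steps meets two bridges.

Divide time into $q$ intervals of length $T=r$, and weight their switch settings by $\mu=\psi_s^{\otimes q}$. Apply Lemma 3.4 to one interval after another. The $\mu$-weighted output equals the output with all switches permanently off. At a right hub this output is zero by (6), since no walk reaches it from outside $B$.

The cost is $\Lambda=(s+1)/(s-1)$. Since $r\ge b/5$ and $s-1\ge b/(12(R+1))$,

$$\Lambda^{1/r}\le1+\frac2{r(s-1)}\le1+\frac{120(R+1)}{b^2}.\qquad∎$$

### C. Directed Graphs

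**Proposition 3.7.** Let $|B|=b\ge25(R+1)$ and $L=\big\lfloor\frac15\sqrt{b/(R+1)}\big\rfloor$. Then $B$ has a virtual cut in $\mathcal D_m$ of period $2^L$ and cost $3e^{16}$.

In a sequence of strongly connected graphs, a walk can get from any node to any other in $m-1$ steps. So Lemma 3.4 cannot be applied directly to long intervals. We will first close some fast gates virtually. This slows all walks enough to close slower gates, and we repeat the argument $L$ times.

*The chain.* Put $g=4L^2+1$. From $B$, form junctions $o_0,\dots,o_g$ and gates $1,\dots,g$, each with two bridges. This uses $(4R+5)g+1\le25(R+1)L^2\le b$ nodes. For each bridge of gate $p$, add the permanent links

$$o_{p-1}\to\text{entry},\qquad\text{exit}\to o_p,\qquad\text{entry}\to o_0,\qquad o_g\to\text{exit}.\tag{8}$$

Link every unused node of $V$ with $o_0$ in both directions.

If each gate has a switch on, the graph is strongly connected. Indeed, $o_0$ reaches every junction, hence every entry and exit, hence every node. Conversely, every node reaches a junction, each $o_p$ with $p<g$ reaches $o_0$ through an entry, and $o_g$ reaches $o_1$ through an exit of gate $1$.

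Assign *height* $3p$ to $o_p$, height $3p-2$ to the entry halves of gate $p$, and height $3p-1$ to its exit halves. Unused nodes have height $0$. Two facts follow from (8).

- **(H1)** A link that lowers the height ends at $o_0$ or starts at $o_g$.
- **(H2)** No link raises the height by more than one. The only links from height $3p-2$ to height $3p-1$ are the switches of gate $p$.

*The time scales.* Divide the gates other than the central one into consecutive *segments* of $L$ gates, and pair consecutive segments into *stages*. There are $L$ stages on each side of the central gate. Along the chain, give the stages and the central gate the *levels*

$$0,\ 1,\ \dots,\ L-1,\ \underbrace{L}_{\text{central gate}},\ L-1,\ \dots,\ 1,\ 0.$$

Gates and segments inherit the level of their stage. An *$\ell$-period* is an interval $\{t2^\ell,\dots,(t+1)2^\ell-1\}$ with $t$ an integer.

**Lemma 3.8.** Let $0\le\ell\le L$. If $\ell\ge1$, suppose that in every $(\ell-1)$-period, every segment of level $\ell-1$ contains a gate whose switches are both off throughout that period. Then no walk during an $\ell$-period meets both bridges of a gate of level $\ell$.

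*Proof.* For $\ell=0$ the walk has one step, and no link joins two bridges.

Let $\ell\ge1$, and suppose a walk goes from one bridge of a level-$\ell$ gate $p$ to the other. It leaves the first bridge for $o_0$ or $o_p$. In the second case it must later lose height. By (H1), it therefore visits $o_0$ or $o_g$ between the two bridges. So it contains a climb from height $0$ to height at least $3p-2$, or from height at most $3p-1$ to height $3g$.

Gate $p$ lies between the two stages of level $\ell-1$, so the climb traverses one of them entirely. Cut the climb at its first arrivals at the three junctions that bound the segments of that stage. By (H2), we obtain two successive subwalks, each of which uses a switch of every gate in its segment.

By hypothesis, neither subwalk fits in one $(\ell-1)$-period. But the $\ell$-period consists of only two such periods. The first subwalk must have a step in the later one, which then contains the whole second subwalk. This is a contradiction. ∎

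*Proof of Proposition 3.7.* Take $i^*=o_g$ and the horizon $q2^L$. A *cell* is a pair consisting of a gate, of level $\ell$ say, and an $\ell$-period within the horizon. Assigning each cell one of the switch settings $00,10,01,11$ defines a graph sequence. All its graphs lie in $\mathcal D_m$ if no cell is set to $00$. Write

$$\psi=\psi_2=\delta_{10}+\delta_{01}-\delta_{11}.$$

The $L$ cells of one segment in one period form a *group*. A *pattern* $J$ is a set of cells that contains all cells of the central gate and at least one cell of each group. Define

$$\mu_J=\bigotimes_{c\in J}\psi\ \otimes\ \bigotimes_{c\notin J}\delta_{11}.$$

This measure has mass one and is supported on sequences in $\mathcal D_m$.

*Step 1: each $\mu_J$ satisfies (7).* Replace its factors $\psi$ by $\delta_{00}$ one at a time, in order of nondecreasing level. When a cell of level $\ell$ is treated, all cells of $J$ at lower levels are already fixed at $00$. The hypothesis of Lemma 3.8 then holds whatever the settings of the remaining cells. By Lemma 3.4, the replacement leaves the weighted output unchanged.

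At the end we have a single sequence in which the central gate is always off. By (H2), no walk leads from height $0$ to $o_g$. All nodes outside $B$ have height $0$, so the output is zero by (6).

*Step 2: averaging over patterns makes the norm small.* Let $\mu$ be the uniform average of the $\mu_J$. It also has mass one, is supported on sequences in $\mathcal D_m$, and satisfies (7). A pattern chooses a nonempty subset of each group independently, so $\mu$ is a product measure. Each central cell contributes the factor $\psi$. Each group contributes

$$\frac{(\psi+\delta_{11})^{\otimes L}-\delta_{11}^{\otimes L}}{2^L-1}=\frac{(\delta_{10}+\delta_{01})^{\otimes L}-\delta_{11}^{\otimes L}}{2^L-1},$$

whose norm is $1+2/(2^L-1)$.

There are $q$ central cells. Each level below $L$ has four segments, so the number of groups is $4q\sum_{\ell=0}^{L-1}2^{L-\ell}=8q(2^L-1)$. Hence

$$\|\mu\|=3^q\Big(1+\frac2{2^L-1}\Big)^{8q(2^L-1)}\le(3e^{16})^q.\qquad∎$$

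### D. Choice of the Gains

As in [5], each part of the state will be estimated where it is observable and then passed to the other nodes.

Let $S\subset V$ be nonempty, with complement $B$ of size $b\ge1$. Suppose each $j\in S$ holds an estimate $\eta_j$ of a signal that obeys $w(k+1)=A_ow(k)$. A *relay* is a finite set of registers $\eta_\sigma$, stored at the nodes of $B$ with at least one per node, and updated by

$$\eta_\sigma(k+1)=A_o\Big[\sum_{\sigma'}Q_{\sigma\sigma'}\,\eta_{\sigma'}(k)+\sum_{j\in S}P_{\sigma j}\,\eta_j(k)\Big].$$

If $\sigma$ is stored at $i$, the weights in row $\sigma$ are nonnegative and sum to one. They depend only on $\mathsf v_i(G(k))$ and involve only data held in $\mathcal N_i(G(k))$. The stacked errors $e_\sigma=\eta_\sigma-w$ satisfy

$$e(k+1)=\big(Q(G(k))\otimes A_o\big)e(k)+\big(P(G(k))\otimes A_o\big)e_S(k),\tag{9}$$

where $e_S$ collects the errors of the nodes in $S$.

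**Lemma 3.9.** For $\mathcal G=\mathcal U_m$ and for $\mathcal G=\mathcal D_m$, there are a relay using views of radius one and a constant $c$ such that

$$\|Q(G_0)\cdots Q(G_{k-1})\|\le c\,(1-\alpha(b))^k$$

for all $k$ and all $G_0,\dots,G_{k-1}\in\mathcal G$.

*Proof.* See Appendix A. ∎

*Proof of Theorem 3.1.* For (i) and (ii), choose an eigenvector $v$ that attains $b(\lambda)$, and let $B=\{i:C_iv=0\}$. Propositions 3.3 and 3.6 give (4). Propositions 3.3 and 3.7 give $\ln|\lambda|\le18\cdot2^{-L}$, which implies (5).

For (iii), first consider (9) with $\rho(A_o)\le1+\alpha(b)$ and the relay of Lemma 3.9. Its transition matrices over $k$ steps have norm at most $c(1-\alpha(b))^k\|A_o^k\|$, which decays exponentially. So if $e_S$ decays exponentially, then $e$ does too, uniformly over graph sequences.

For each $j$ with $C_j\ne0$, let $O_j$ be a matrix of full row rank whose kernel is the unobservable subspace of $(A,C_j)$. Then $O_jA=A_jO_j$ and $C_j=\bar C_jO_j$, where $(A_j,\bar C_j)$ is observable and $\rho(A_j)\le\rho(A)$. Node $j$ estimates $O_jx$ with a Luenberger observer. A relay with $S=\{j\}$ passes this estimate to all other nodes, which is possible because $\alpha(m-1)\ge\alpha(m)$.

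Let $O$ stack the matrices $O_j$. Each node $i$ now has an exponentially convergent estimate $\eta^{(i)}$ of $Ox$. The pair $(A,O)$ is detectable, so we can choose $K$ with $\rho(A-KO)<1$ and set

$$\hat x_i(k+1)=(A-KO)\hat x_i(k)+K\eta^{(i)}(k).\tag{10}$$

The resulting network has the form (2) and tracks (1).

Now let all unstable eigenvalues have geometric multiplicity one. For each such $\lambda$, with eigenvector $v$, take a real matrix $O_\lambda$ of full row rank whose kernel is the real spectral subspace of the eigenvalues other than $\lambda,\bar\lambda$. Then $O_\lambda A=A_\lambda O_\lambda$ with $\rho(A_\lambda)=|\lambda|$.

The set $S=\{j:C_jv\ne0\}$ is nonempty, and its complement has $b(\lambda)$ nodes. For $j\in S$, the invariant subspace $\ker O_j$ carries neither $\lambda$ nor $\bar\lambda$, so it lies in $\ker O_\lambda$. Thus node $j$ can estimate $O_\lambda x$ by itself. Relay these estimates from $S$ if $b(\lambda)\ge1$. The stack $O$ of the matrices $O_\lambda$ again makes $(A,O)$ detectable, and (10) completes the design.

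The lower bounds on $\kappa$ follow from (iii). The upper bounds follow from (i) and (ii) for a scalar system with one sensor, where $b=m-1$. ∎

The same virtual cuts limit the speed of consensus.

**Corollary 3.10.** Fix $R$, let $m$ be large, and let $0<\epsilon\le e^{-40}$. Run a protocol (2) from $\xi(0)=0$ with constant scalar inputs $y_i\in[0,1]$. Suppose that at time $k$ every output is within $\epsilon$ of the average input, for all inputs and all sequences in $\mathcal G$. Then

$$k=\Omega\big(m^2\ln(1/\epsilon)\big)\ \text{ if }\mathcal G=\mathcal U_m,\qquad k\ge2^{\Omega(\sqrt m)}\ln(1/\epsilon)\ \text{ if }\mathcal G=\mathcal D_m.$$

*Proof.* Give input $0$ to a set $B$ of $\lceil m/2\rceil$ nodes and input $1$ to the others. The average is at least $1/3$, so (7) yields $1/3\le\epsilon\Lambda^{k/T+1}$. Since $\ln\Lambda\le18$, it follows that $k\ge T\ln(1/\epsilon)/(2\ln\Lambda)$. Now apply Propositions 3.6 and 3.7. ∎

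Because the gains may depend on time, this covers protocols that read their inputs only at the first step. It does not cover push-sum, whose output is a ratio.

The next proposition shows that, among relays, the exponential loss in the directed case of Lemma 3.9 is unavoidable.

**Proposition 3.11.** Let $g=\lfloor b/(37(R+1))\rfloor\ge2$. If the transition matrices of (9) are uniformly bounded over all sequences in $\mathcal D_m$, then $\ln\rho(A_o)\le2^{1-g}\ln2$. Hence, for fixed $R$, the threshold for relays over $\mathcal D_m$ is $1+2^{-\Theta(b)}$.

*Proof.* See Appendix B. ∎

Finally, the restriction to local views cannot be dropped from Theorem 3.1.

**Proposition 3.12.** If the gains in (2) may depend on the entire current graph, then every detectable system can be tracked over $\mathcal D_m$.

*Proof.* See Appendix C. ∎

## IV. DISCUSSIONS AND FUTURE WORK

The spectral condition of [1] turned out to be removable on fixed graphs. Under arbitrary switching with local gains, a condition on the spectral radius is unavoidable, whatever the number of augmented states. Any mode with $|\lambda|>1$ becomes impossible to track once enough observers are blind to it. To track such a mode, a design must leave the model, for example by keeping a record of past graphs as in [7], by adding communication rounds as in [6], or by using nonlocal information as in Proposition 3.12.

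The undirected capacity is determined up to a constant factor in $\kappa-1$, and we have not tried to optimize the constants. The directed capacity is not determined as sharply. For general gains we prove only that $\ln(1/(\kappa-1))$ lies between orders $\sqrt m$ and $m$. Proposition 3.11 closes this gap for relays, whose weights are nonnegative. Whether negative weights can reach a subexponential rate remains open.

It would also be useful to know how the capacity grows when the gains may depend on a window of past views, or when the switching has a minimum dwell time.

## V. APPENDIX

For a relay, the sum of row $\sigma$ of $Q(G_0)\cdots Q(G_{k-1})$ is a survival probability. It is the probability that a Markov chain on the registers, started at $\sigma$ and using $G_t$ at step $t$, is not absorbed in $S$ within $k$ steps. This Markov chain moves against the direction of the links.

### A. Proof of Lemma 3.9

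*Undirected graphs.* We use lazy Metropolis weights and the standard shortest-path estimate for them [11], [15]. Each $i\in B$ has one register. Let $d_i=|\mathcal N_i\cap B|$, and set $Q_{ij}=1/(2\max(d_i,d_j))$ for adjacent $i,j\in B$. If $i$ has a neighbor in $S$, put weight $p_i=1/(2d_i)$ on the lowest-numbered one, and otherwise let $p_i=0$. The remaining weight, which is at least $1/2$, goes to $Q_{ii}$.

The matrix $Q$ is symmetric and diagonally dominant, hence positive semidefinite. For a unit vector $z\in\mathbb R^B$,

$$1-z^TQz=\sum_{i<j}Q_{ij}(z_i-z_j)^2+\sum_ip_iz_i^2.$$

Choose $i_1$ with $z_{i_1}^2\ge1/b$. Let $i_1,\dots,i_h$ be the nodes of $B$ on a shortest path from $i_1$ to $S$. Any node is equal or adjacent to at most three of them, so $\sum_td_{i_t}\le3b$. The reciprocals of the weights along the path, including $p_{i_h}$, therefore sum to at most $4\sum_td_{i_t}\le12b$.

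Applying the Cauchy–Schwarz inequality to $z_{i_1}=\sum_{t<h}(z_{i_t}-z_{i_{t+1}})+z_{i_h}$ gives $1/b\le12b\,(1-z^TQz)$. Hence $\|Q\|_2\le1-1/(12b^2)$.

*Directed graphs.* Node $i$ stores a register $(i,D,t)$ for each $D$ with $i\in D\subseteq B$ and each $0\le t<b$. Its weights are as follows.

- If $\mathcal N_i$ meets $S$, all weight goes to the lowest-numbered node of $\mathcal N_i\cap S$.
- Otherwise the weight is divided equally among the nodes $j\in\{i\}\cup(\mathcal N_i\setminus D)$. The share of $j$ goes to the register $(j,D\cup\mathcal N_i,t+1)$ if $t<b-1$, and to $(j,\{j\},0)$ if $t=b-1$.

Start the Markov chain at $(i,\{i\},0)$. Define $E_0=\{i\}$ and $E_{t+1}=\bigcup_{u\in E_t}\mathcal N_u(G_t)$. By strong connectivity, these sets grow strictly until they equal $V$. So the last time $\tau$ with $E_\tau\subseteq B$ is at most $b-1$.

At each time $t\le\tau$, every run has $D\subseteq E_t$. By induction, every node of $E_t$ is occupied at time $t$ with positive probability. Indeed, for $t<\tau$ waiting is allowed, and a node of $E_{t+1}\setminus E_t$ is an allowed move from some node of $E_t$ because it lies outside $D$. Some node of $E_\tau$ has an in-neighbor in $S$ at step $\tau$. Thus some run is absorbed within $b$ steps.

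If this run adds $n_t$ nodes to $D$ at step $t$, its probability is

$$\prod_{t<\tau}(1+n_t)^{-1}\ge2^{-\sum_tn_t}\ge2^{-b}.$$

From any register, a surviving run is reset to the form $(j,\{j\},0)$ within $b$ steps, and every $b$ steps thereafter. The probability of surviving $k$ steps is therefore at most $(1-2^{-b})^{k/b-2}\le4(1-2^{-b}/b)^k$. This bounds all row sums, and the lemma follows by equivalence of norms. ∎

### B. Proof of Proposition 3.11

Build the chain (8) inside $B$ with $g$ gates of $18$ bridges each. This takes $36(R+1)g+g+1\le b$ nodes. Link the unused nodes, which include $S$, in both directions with $o_g$ instead of $o_0$. Use the reverse of this graph for communication, so that the Markov chain moves along the links (8).

In each $(p-1)$-period, gate $p$ turns on exactly one switch, chosen independently and uniformly. All resulting graphs are strongly connected. Start the Markov chain at a register of $o_0$, and stop it when it first crosses gate $g$. Until then it neither visits $o_g$ nor is absorbed.

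Each transition depends on the graph only through the switch of the bridge currently occupied, if any. We can therefore generate the same law by deferred decisions. For each gate and each of its periods, draw an independent uniform $\zeta\in\{1,\dots,18\}$. Declare the $\zeta$-th distinct bridge occupied during that period to be the one whose switch is on.

Let $X$ count the crossings of gate $p$ in one of its periods, and let $X',X''$ count the crossings of gate $p-1$ in the two halves of that period. If $X\ge1$, the run first visits $\zeta-1$ bridges whose switches are off and then makes $X$ crossings. By (H1) and (H2), it returns to $o_0$ and crosses gate $p-1$ between any two consecutive events in this list. Hence

$$X\le\max(0,\ X'+X''+2-\zeta).$$

For $p=1$ the period has one step, and the inequality holds with $X'=X''=0$.

Define $Y$ by the same recursion with equality, so that $X\le Y$. (Recursions of this type are studied in [16].) The variables $Y',Y'',\zeta$ are independent, and $\mathbb E\,2^{-\zeta}\le1/18$. By induction on $p$,

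$$\mathbb E\,2^Y\le1+4\cdot\Big(\frac32\Big)^2\cdot\frac1{18}=\frac32.$$

Thus $Y=0$ with probability at least $1/2$, independently over the periods of gate $g$. The run survives $k=q2^{g-1}$ steps with probability at least $2^{-q}$, so it does so with at least that probability under some fixed graph sequence. The corresponding transition matrix of (9) has $\infty$-norm at least $2^{-q}\rho(A_o)^k$. Letting $q\to\infty$ proves the bound, and Lemma 3.9 gives the other half of the last statement. ∎

### C. Proof of Proposition 3.12

It suffices to replace the relay from $S=\{j\}$ in the proof of Theorem 3.1. Put $\Gamma_k(D)=\{i:\mathcal N_i(G(k))\cap D\ne\emptyset\}$. Node $i$ keeps a vector $\eta_i^{t,D}$ for each $D$ with $i\in D\subseteq V$ and each $0\le t<m$. Let $\eta_j^{0,\{j\}}$ be the local estimate $\eta_j$ of $O_jx$, and let all other vectors with $t=0$ be zero. Update the rest by

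$$\eta_i^{t+1,D'}(k+1)=A_j\sum_{D:\ \Gamma_k(D)=D'}\eta^{t,D}_{\min(\mathcal N_i(G(k))\cap D)}(k).$$

This update is linear, and its gains depend only on $G(k)$.

By induction, for $k\ge t$ the vector $\eta_i^{t,D}(k)$ equals $A_j^t\eta_j(k-t)$ if $D=\Gamma_{k-1}\circ\dots\circ\Gamma_{k-t}(\{j\})$, and is zero otherwise. By strong connectivity, this set is $V$ when $t=m-1$. Hence $\eta_i^{m-1,V}(k)-O_jx(k)$ decays exponentially at every node, uniformly over graph sequences, with no condition on $\rho(A_j)$. ∎
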